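\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{A finitely terminating non-monotone smoothing Newton algorithm for generalized absolute value equations of index at most one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Chen, Yu, Han and Ma proved that a non-monotone smoothing Newton algorithm for $Ax+B|x|=b$ converges globally and locally quadratically when $A+BD$ is nonsingular for all diagonal $D$ with $\|D\|\le1$. We weaken this hypothesis to the bound $\|(A+BD)^{-1}\|\le K/(1-\|D\|)$ for $\|D\|<1$. The bound holds, for instance, for every linear complementarity problem whose matrix is column sufficient or row sufficient. Under it, for every $b$ and from every starting point, a modified algorithm stops after finitely many steps with an exact solution or a certificate that none exists. The solution set may be unbounded, and neither nonsingularity nor strict complementarity is needed. We give explicit iteration bounds and a polynomial-time reduction of the whole class to the uniquely solvable case. The exponent in the hypothesis is sharp: with $(1-\|D\|)^2$ in the denominator, even approximate solution is NP-hard.

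{\small
\medskip
{\em Mathematics Subject Classification}. 65H10, 65K05, 90C33

\medskip
{\em Keywords}. Generalized absolute value equations; Smoothing Newton algorithm; Column sufficiency; Invariant half-line; Finite termination; Iteration complexity.
}
\end{quote}

\section{Introduction}\label{sec:intro}
Given $A,B\in\R^{n\times n}$ with $B\ne0$ and $b\in\R^n$, we consider the generalized absolute value equations (GAVE)
\begin{equation}\label{eq:gave}
F(x):=Ax+B|x|=b,
\end{equation}
where the absolute value is taken entrywise. The linear complementarity problem (LCP) $w=Mz+q$, $z,w\ge0$, $z^\top w=0$ is the special case
\begin{equation}\label{eq:lcp}
A=M+I,\qquad B=M-I,\qquad b=-q,
\end{equation}
with $z=|x|+x$ and $w=|x|-x$. A survey of the subject is given in \cite{overview}.

The theory of unique solvability is complete. Recall that $\{A+B,A-B\}$ has the \emph{column $\mathcal W$-property} if the numbers $\det(A+BS)$, with $S$ diagonal and $S_{ii}=\pm1$, are nonzero and have one sign.

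\begin{thm}[\cite{mezzadri,wushen}]\label{thm:unique}
The map $F$ is a bijection of $\R^n$ if and only if $\{A+B,A-B\}$ has the column $\mathcal W$-property, and if and only if $A+BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$.
\end{thm}

Under this condition, Chen, Yu, Han and Ma \cite{cyhm} proved that their non-monotone smoothing Newton algorithm converges globally and locally quadratically. By Theorem~\ref{thm:unique}, a weaker hypothesis on $A$ and $B$ must admit equations with many solutions or none.

Most of what is known in that direction is stated for the LCP. For $P_0$-matrices, regularization works when the solution set is nonempty and bounded \cite{fk}; see also \cite{sg99,venk}. In this setting Huang, Qi and Sun \cite{hqs} proved global convergence of a smoothing Newton algorithm, with a fast local rate under a nonsingularity condition. Finite termination under additional assumptions was obtained in \cite{fischer,hzh}. Chen and Ye \cite{chenye} studied, for solvable $P_0$ problems, the global convergence of a smoothing method on an augmented system with a large parameter. If the matrix is sufficient, that is, both column and row sufficient \cite{cpv}, solvability alone gives a bounded trajectory \cite{zhaoli}, and Sun and Huang \cite{sunhuang} obtained a finitely terminating smoothing Newton algorithm. Their result is the closest to ours. Lemke's pivoting method handles row sufficient matrices and, more generally, $P_0$-matrices for which the range of $F$ is convex \cite{ac}. Recent complexity bounds concern sufficient matrices \cite{mvv}, symmetric cone programs \cite{dai}, and monotone absolute value equations \cite{wangxia}.

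We attach to $(A,B)$ an integer $\nu\ge0$, its \emph{index}, which is the order at which $(A+BD)^{-1}$ blows up as $\|D\|\uparrow1$. The hypothesis of \cite{cyhm} is $\nu=0$. Our results are the following.
\begin{itemize}
\item If $\nu\le1$, then for every $b$ and every starting point our algorithm stops after finitely many steps, with an exact solution or a certificate of unsolvability. For arbitrary $\nu$ it stops at a solution under a condition that holds whenever the solution set is nonempty and bounded (Theorem~\ref{thm:main}).
\item The class $\nu\le1$ contains the column sufficient problems, the row sufficient problems, and those with $\sigma_{\min}(A)\ge\sigma_{\max}(B)$ (Proposition~\ref{prop:classes}). The range of $F$ need not be convex.
\item For $\nu\le1$ the number of steps has an explicit bound. On solvable problems the residual after $k$ steps is $O(k^{-1/2})$, with a constant that is polynomial in a condition number and in the norm of a solution (Theorem~\ref{thm:rate}). The whole class reduces in polynomial time to the class $\nu=0$ (Theorem~\ref{thm:reduction}).
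\item Problems with $\nu\le2$ are already NP-hard to solve approximately (Theorem~\ref{thm:hard}).
\end{itemize}
We know of no earlier iteration bound, certificate or reduction of this kind, even for the LCP with a general column sufficient matrix.

Section~\ref{sec:pre} introduces the index. The algorithm is stated in section~\ref{sec:alg} and analyzed in section~\ref{sec:conv}. Section~\ref{sec:ex} gives an example and the sharpness results, and section~\ref{sec:concl} concludes.

\textbf{Notation.} The symbol $\|\cdot\|$ denotes the $\infty$-norm and the matrix norm it induces. Vector inequalities are entrywise, and $\one$ is the all-ones vector. The letter $D$ always denotes a real diagonal matrix, and $\cS$ is the set of $n\times n$ diagonal matrices with diagonal entries $\pm1$. The extreme singular values are $\sigma_{\min}$ and $\sigma_{\max}$. For $\mu\in(0,1)$ we put
\[
F_\mu(x):=Ax+(1-\mu)B|x| .
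\]

\section{Preliminaries}\label{sec:pre}
The following assumption is in force throughout the paper.

\begin{assu}\label{as:w0}
The matrix $A+BD$ is nonsingular whenever $\|D\|<1$.
\end{assu}

In particular, $A$ is nonsingular. Assumption~\ref{as:w0} is the column $\mathcal W_0$-property \cite{sg95} of $\{A+B,A-B\}$. In the case \eqref{eq:lcp} it says that $M$ is a $P_0$-matrix.

\begin{defn}
For $S\in\cS$ let $N_S:=I+A^{-1}BS$. The \emph{index} $\nu$ of $(A,B)$ is the largest size of a Jordan block with eigenvalue $0$ among all the matrices $N_S$, with $\nu=0$ if they are all nonsingular. We also define the nonincreasing function
\[
\omega(\mu):=\max\{\|(A+BD)^{-1}\|:\ \|D\|\le1-\mu\},\qquad \mu\in(0,1].
\]
\end{defn}

\begin{lem}\label{lem:index}
There are $c_1,c_2>0$ such that $c_1\mu^{-\nu}\le\omega(\mu)\le c_2\mu^{-\nu}$ on $(0,1]$. Moreover, $\nu=0$ if and only if $\{A+B,A-B\}$ has the column $\mathcal W$-property.
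\end{lem}
\begin{proof}
We reduce to vertices, as is customary in interval analysis \cite{rohn}. Let $r=1-\mu>0$ and $\|D\|\le r$, and put $\lambda_S=\prod_i\frac12(1+S_{ii}D_{ii}/r)\ge0$. A function $f$ that is affine in each $D_{ii}$ separately satisfies $f(D)=\sum_S\lambda_Sf(rS)$. This applies to the determinant and the adjugate of $A+BD$. By Assumption~\ref{as:w0}, all determinants involved have the sign of $\det A$. Hence
\[
(A+BD)^{-1}=\sum_{S\in\cS}\frac{\lambda_S\det(A+rBS)}{\det(A+BD)}\,(A+rBS)^{-1}
\]
is a convex combination, and $\omega(\mu)=\max_S\|(A+(1-\mu)BS)^{-1}\|$.

Now $A+(1-\mu)BS=A(\mu I+(1-\mu)N_S)$. Its inverse is rational in $\mu$, and is continuous and nonzero on $(0,1]$. By the Jordan form, the order of its pole at $\mu=0$ is the largest size of a nilpotent Jordan block of $N_S$. This proves the first claim. For the second, note that by continuity each $\det(A+BS)$ is zero or has the sign of $\det A$.
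\end{proof}

Our main hypothesis, which will be invoked explicitly when used, is the following.

\begin{assu}\label{as:one}
$\nu\le1$. Equivalently, by Lemma~\ref{lem:index},
\[
K:=\sup_{0<\mu\le1}\mu\,\omega(\mu)=\sup_{\|D\|<1}(1-\|D\|)\,\|(A+BD)^{-1}\|<\infty .
\]
\end{assu}

\begin{prop}\label{prop:classes}
Each of the following conditions implies Assumption~\ref{as:one}:
\begin{itemize}
\item[(a)] $Au+Bv=0$ and $|v|\le|u|$ imply $|v|=|u|$;
\item[(b)] for every $b$, the solution set of GAVE~\eqref{eq:gave} is convex (possibly empty);
\item[(c)] $|A^\top p|\le|B^\top p|$ implies $|A^\top p|=|B^\top p|$;
\item[(d)] $A^{-1}B$ has operator norm at most $1$ for some absolute norm on $\R^n$.
\end{itemize}
\end{prop}
\begin{proof}
Under (d), the Neumann series bounds $(I+A^{-1}BD)^{-1}$ by $1/(1-\|D\|)$ in that operator norm, so $K<\infty$.

Suppose now that $\nu\ge2$. We show that (a), (b) and (c) all fail. There are $S\in\cS$, $d\ne0$ and $g$ with $N_Sd=0$ and $N_Sg=d$. For $u=\lambda d-g$ we have
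\begin{equation}\label{eq:chain}
(A+BS)d=0,\qquad (A+BS)u=-Ad=BSd .
\end{equation}
Fix $\lambda$ so large that $u_i/d_i>1$ whenever $d_i\ne0$. Then $u-d=\Theta u$ for a diagonal matrix $\Theta$ with diagonal entries in $(0,1]$, and $\Theta_{ii}<1$ whenever $d_i\ne0$. The vector $v=S(u-d)=S\Theta u$ satisfies $Au+Bv=0$, $|v|\le|u|$ and $|v|\ne|u|$. So (a) fails.

Let $m=\frac12S\Theta|u|$. Since $|m|\le\frac12|u|$, we have $|m+\frac12u|-|m-\frac12u|=v$, and so $F(m+\frac12u)=F(m-\frac12u)$. On the other hand, $S_{ii}m_i>0$ whenever $u_i\ne0$. For small $t>0$ this gives
\[
F(m+tu)-F(m)=t(A+BS)u=-tAd\ne0 .
\]
Thus $F$ is not constant on the segment joining the points $m\pm\frac12u$, and (b) fails.

Finally, $N_S^\top$ is similar to $N_S$, so there are $\tilde d\ne0$ and $\tilde g$ with $N_S^\top\tilde d=0$ and $N_S^\top\tilde g=\tilde d$. Define $p$ by $A^\top p=\lambda\tilde d-\tilde g$. Then $SB^\top p=(N_S^\top-I)A^\top p=-(A^\top p+\tilde d)$. For large $\lambda$ we obtain $|B^\top p|=|A^\top p|+|\tilde d|$, and (c) fails.
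\end{proof}

\begin{rem}
In the case \eqref{eq:lcp}, condition (a) says that $M$ is column sufficient: if $z_i(Mz)_i\le0$ for all $i$, then all these products vanish. Indeed, $Au+Bv=0$ means $Mz=v-u$ for $z=u+v$, and then $z_i(Mz)_i=v_i^2-u_i^2$. Likewise, (c) says that $M$ is row sufficient, because $(A^\top p)_i^2-(B^\top p)_i^2=4p_i(M^\top p)_i$. Matrices of either kind are $P_0$-matrices \cite{cpv}, so Assumption~\ref{as:w0} holds for them. The inequality $\sigma_{\min}(A)\ge\sigma_{\max}(B)$ implies both Assumption~\ref{as:w0} and (d).
\end{rem}

\begin{lem}\label{lem:homeo}
For $\mu\in(0,1)$, the map $F_\mu$ is a homeomorphism of $\R^n$, and
\[
\|x-y\|\le\omega(\mu)\|F_\mu(x)-F_\mu(y)\|\qquad(x,y\in\R^n).
\]
\end{lem}
\begin{proof}
Theorem~\ref{thm:unique}, applied to $(A,(1-\mu)B)$, shows that $F_\mu$ is bijective. We can write $|x|-|y|=D(x-y)$ with $\|D\|\le1$. Then $F_\mu(x)-F_\mu(y)=(A+(1-\mu)BD)(x-y)$, which gives the inequality.
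\end{proof}

\begin{lem}[Hoffman \cite{hoffman}]\label{lem:hoffman}
If the polyhedron $\{w\ge0:Lw=c\}$ is nonempty, there is a constant $C_L$ such that every $w\ge0$ lies within distance $C_L\|Lw-c\|$ of it.
\end{lem}

\section{The algorithm}\label{sec:alg}

\subsection{A discounted smoothing function}
The smoothing function used in \cite{cyhm} is $\phi(\mu,s)=\sqrt{\mu^2+s^2}-\mu$. We use
\[
\psi(\mu,s):=(1-\mu)\,\phi(\mu,s).
\]
The factor $1-\mu$ keeps the slope away from $\pm1$. It plays the role of the Tikhonov term in regularized smoothing methods such as \cite{hqs,zhaoli}.

\begin{prop}\label{prop:psi}
Let $\mu\in(0,1)$ and $s\in\R$. Then
\begin{itemize}
\item[(i)] $0\le(1-\mu)|s|-\psi(\mu,s)\le\mu$;
\item[(ii)] $|\partial_s\psi(\mu,s)|\le1-\mu$ and $|\partial_\mu\psi(\mu,s)|\le1+|s|$;
\item[(iii)] for all $h>-\mu$ and $t\in\R$,
\[
|\psi(\mu+h,s+t)-\psi(\mu,s)-h\,\partial_\mu\psi(\mu,s)-t\,\partial_s\psi(\mu,s)|\le\frac{2(h^2+t^2)}{\mu}.
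\]
\end{itemize}
\end{prop}
\begin{proof}
For positive $\mu$ we have $\max\{0,|s|-\mu\}\le\phi\le|s|$, $|\partial_s\phi|\le1$ and $|\partial_\mu\phi|\le1$. These give (i) and (ii).

For (iii), let $\phi^+=\phi(\mu+h,s+t)$ and $\rho=\phi^+-\phi-h\,\partial_\mu\phi-t\,\partial_s\phi$. With $a=(\mu,s)^\top$ and $e=(h,t)^\top$, we have $\rho=\|a+e\|_2-\|a\|_2-a^\top e/\|a\|_2$. Convexity and the inequality $2\|a\|_2\|a+e\|_2\le\|a\|_2^2+\|a+e\|_2^2$ give $0\le\rho\le(h^2+t^2)/(2\mu)$. The remainder in (iii) equals $(1-\mu)\rho-h(\phi^+-\phi)$, and
\[
|h(\phi^+-\phi)|\le|h|(|h|+|t|)\le\tfrac32(h^2+t^2).
\]
Since $\mu<1$, the claim follows.
\end{proof}

\subsection{Two reformulations of GAVE~\eqref{eq:gave}}
The first reformulation produces the Newton steps. For $z=(\mu,x)$, let $\Psi(z)$ be the vector with entries $\psi(\mu,x_i)$, and put
\[
G(z):=Ax+B\Psi(z)-b,\qquad H(z):=\begin{bmatrix}\mu\\G(z)\end{bmatrix}.
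\]
The zeros of $H$ are the points $(0,x)$ with $F(x)=b$. For $\mu\in(0,1)$, Proposition~\ref{prop:psi} gives
\begin{equation}\label{eq:GF}
\|G(z)-(F_\mu(x)-b)\|\le\mu\|B\|
\end{equation}
and
\begin{equation}\label{eq:jac}
H'(z)=\begin{bmatrix}1&0\\BV_1&A+BV_2\end{bmatrix},\qquad \|V_1\|\le1+\|x\|,\quad\|V_2\|\le1-\mu,
\end{equation}
where $V_1$ is a vector and $V_2$ is diagonal.

The second reformulation produces the stopping test. It is the following system in $(d,y)\in\R^n\times\R^n$:
\begin{equation}\label{eq:ext}
F(d)=0,\qquad F(y)=b+B|d|,\qquad d_iy_i\ge0\quad(i=1,\dots,n).
\end{equation}
A pair $(0,y)$ solves \eqref{eq:ext} exactly when $y$ solves GAVE~\eqref{eq:gave}.

\begin{defn}
A solution $(d,y)$ of \eqref{eq:ext} with $d\ne0$ is an \emph{invariant half-line} of GAVE~\eqref{eq:gave}.
\end{defn}

The notion is due to Kohlberg \cite{kohlberg}, who studied it for nonexpansive piecewise linear maps. For a solution of \eqref{eq:ext} and $\lambda\ge0$ we have $|y+\lambda d|=|y|+\lambda|d|$. Hence the map $T(x)=A^{-1}(b-B|x|)$, which here need not be nonexpansive, sends $y+\lambda d$ to $y+(\lambda+1)d$. For the same reason, every solution of \eqref{eq:ext} satisfies
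\begin{equation}\label{eq:ray}
F_\mu(y+d/\mu)-b=-\mu B|y|\qquad(0<\mu<1).
\end{equation}

On each orthant, \eqref{eq:ext} is linear. Its solutions are the pairs $(Sw',Sw'')$, where $S\in\cS$ and $w=(w',w'')\in\R^{2n}$ satisfies
\begin{equation}\label{eq:lin}
L_Sw=c,\quad w\ge0,\qquad\text{with}\quad L_S:=\begin{bmatrix}AS+B&0\\-B&AS+B\end{bmatrix},\quad c:=\begin{bmatrix}0\\b\end{bmatrix}.
\end{equation}
If $Sx\ge0$, then
\begin{equation}\label{eq:linres}
L_S\begin{bmatrix}\mu|x|\\|x|\end{bmatrix}-c=\begin{bmatrix}\mu F(x)\\F_\mu(x)-b\end{bmatrix}.
\end{equation}
Algorithm~\ref{alg:round} tries to turn this approximate solution of \eqref{eq:lin} into an exact one. It is a version of the purification step used in interior point methods; see \cite{kmny}.

\begin{algorithm}[ht]
\caption{Rounding a point $(\mu,x)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Take any $S\in\cS$ with $Sx\ge0$. Set $w:=(\mu|x|,|x|)$ and $J:=\{1,\dots,2n\}$.
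\STATE Find $\hat w=(\hat w',\hat w'')$ with $L_S\hat w=c$ and $\hat w_i=0$ for $i\notin J$. If there is none, stop and report failure. If $\hat w\ge0$, return $(d,y):=(S\hat w',S\hat w'')$.
\STATE Among the indices with $\hat w_i<0$, take one that minimizes $t:=w_i/(w_i-\hat w_i)$. Replace $w$ by $(1-t)w+t\hat w$, delete this index from $J$, and go to step 2.
\end{algorithmic}
\end{algorithm}

Consider the distances from $c$ to the subspaces spanned by sets of columns of $L_S$, for all $S\in\cS$. There are finitely many. Let $\eta>0$ be the least positive one, with $\eta=\infty$ if none is positive. The algorithms do not need to know $\eta$.

\begin{lem}\label{lem:round}
Algorithm~\ref{alg:round} executes step 3 at most $2n$ times, and any pair it returns solves \eqref{eq:ext}. If
\[
\max\{\mu\|F(x)\|,\ \|F_\mu(x)-b\|\}<\eta,
\]
then it finds a solution of \eqref{eq:lin} for the chosen $S$, and so returns a pair.
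\end{lem}
\begin{proof}
Step 3 shrinks $J$, and a returned pair comes from a solution of \eqref{eq:lin}. In step 3 we have $0\le t<1$. The vector $w$ stays nonnegative and supported in $J$, and its residual $L_Sw-c$ is multiplied by $1-t$. Under the stated inequality, \eqref{eq:linres} shows that the distance from $c$ to the span of the columns in $J$ is always less than $\eta$. It is therefore zero, and step 2 never fails.
\end{proof}

If $\hat w$ is taken to be a basic solution, each repetition of step 2 requires one pivot. Algorithm~\ref{alg:round} then costs $O(n^3)$ operations, the same order as a dense Newton step.

\subsection{The non-monotone smoothing Newton algorithm}
The method is stated in Algorithm~\ref{alg:main}, where $e^{(1)}=(1,0)\in\R\times\R^n$.

\begin{algorithm}[ht]
\caption{A discounted smoothing Newton algorithm for GAVE~\eqref{eq:gave}}\label{alg:main}
\begin{algorithmic}[1]
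\STATE Take $\delta\in(0,1)$ and $z^{(0)}=(\mu^{(0)},x^{(0)})\in(0,1)\times\R^n$. Set $k:=0$ and
\[
\beta:=\max\{\|B\|,\ \|G(z^{(0)})\|/\mu^{(0)}\}.
\]
\STATE Apply Algorithm~\ref{alg:round} to $z^{(k)}$. If it returns a pair $(d,y)$, output this pair and stop.
\STATE Compute $\Delta z^{(k)}$ from
\begin{equation}\label{eq:newton}
H'(z^{(k)})\Delta z^{(k)}=-H(z^{(k)})+\tfrac12\mu^{(k)}e^{(1)} .
\end{equation}
\STATE Find the largest $\alpha^{(k)}\in\{1,\delta,\delta^2,\dots\}$ for which
\begin{equation}\label{eq:ls}
\|G(z^{(k)}+\alpha^{(k)}\Delta z^{(k)})\|\le\beta\,(1-\tfrac12\alpha^{(k)})\,\mu^{(k)} .
\end{equation}
\STATE Put $z^{(k+1)}:=z^{(k)}+\alpha^{(k)}\Delta z^{(k)}$, increase $k$ by one, and return to step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Treating $\mu$ as an unknown of the Newton system follows \cite{qsz,cyhm}. Rule \eqref{eq:ls} is a neighborhood rule of the kind used by Burke and Xu \cite{burkexu}. It is non-monotone: $\|G(z^{(k)})\|$ may increase, and only the reference value $\beta\mu^{(k)}$ has to decrease.
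\end{rem}

\begin{thm}\label{thm:wd}
Algorithm~\ref{alg:main} is well defined. Its iterates satisfy $\mu^{(k)}\in(0,1)$ and $\|G(z^{(k)})\|\le\beta\mu^{(k)}$, and each of its steps satisfies
\begin{equation}\label{eq:step}
\mu^{(k+1)}=(1-\tfrac12\alpha^{(k)})\mu^{(k)},\qquad
\alpha^{(k)}\ge\frac{\delta}{1+\beta^2\,\omega(\mu^{(k)})^2\,(3+\|x^{(k)}\|)^2}.
\end{equation}
\end{thm}
\begin{proof}
We argue by induction and omit the superscript $k$. Let $\mu\in(0,1)$ and $\|G(z)\|\le\beta\mu$, as holds for $k=0$. By \eqref{eq:jac} and Assumption~\ref{as:w0}, system \eqref{eq:newton} has a unique solution, given by
\[
\Delta\mu=-\tfrac12\mu,\qquad (A+BV_2)\Delta x=-G(z)+\tfrac12\mu BV_1 .
\]
Put $\tau=\beta\omega(\mu)(3+\|x\|)$. Since $\|B\|\le\beta$, we get $\|\Delta x\|\le\frac12\mu\tau$. As $G'(z)\Delta z=-G(z)$, Proposition~\ref{prop:psi}(iii) gives, for $\alpha\in(0,1]$,
\begin{align*}
\|G(z+\alpha\Delta z)\|&\le(1-\alpha)\|G(z)\|+\frac{2\alpha^2\|B\|}{\mu}\big((\Delta\mu)^2+\|\Delta x\|^2\big)\\
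&\le\beta\mu\big(1-\alpha+\tfrac12\alpha^2(1+\tau^2)\big).
\end{align*}
Hence \eqref{eq:ls} holds for every $\alpha\le1/(1+\tau^2)$, which proves \eqref{eq:step}. By \eqref{eq:ls}, the new iterate again satisfies the induction hypothesis.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
The analysis in \cite{cyhm} rests on the boundedness of the level sets of the residual, which fails as soon as the solution set is unbounded. We work instead with the sets
\[
\cN_\mu(\gamma):=\{x:\ \|F_\mu(x)-b\|\le\gamma\mu\},\qquad \cN(\gamma):=\bigcup_{0<\mu<1}\cN_\mu(\gamma)\qquad(\gamma\ge0).
\]
Theorem~\ref{thm:wd} and \eqref{eq:GF} give
\begin{equation}\label{eq:inN}
x^{(k)}\in\cN_{\mu^{(k)}}(2\beta),
\end{equation}
and from the definition of $F_\mu$ we have
\begin{equation}\label{eq:res}
\|F(x)-b\|\le\mu(\gamma+\|B\|\|x\|)\qquad\text{for }x\in\cN_\mu(\gamma).
\end{equation}

\begin{lem}\label{lem:bound}
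Suppose that Assumption~\ref{as:one} holds, and let $x\in\cN_\mu(\gamma)$. Then $\mu\|x\|\le K(\|b\|+\gamma)$. Moreover, every solution $(d,y)$ of \eqref{eq:ext} satisfies
\[
\|x-y-d/\mu\|\le K(\gamma+\|B\|\|y\|).
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:homeo}, with $\omega(\mu)\le K/\mu$, first to the points $x$ and $0$, and then to the points $x$ and $y+d/\mu$, using \eqref{eq:ray}.
\end{proof}

The next lemma holds for every index. It shows that, for a solvable equation, invariant half-lines are the only obstruction to boundedness.

\begin{lem}\label{lem:obstruction}
Suppose that GAVE~\eqref{eq:gave} is solvable. Then the sets $\cN(\gamma)$ are all bounded if and only if there is no invariant half-line. If the solution set is bounded, there is no invariant half-line.
\end{lem}
\begin{proof}
Let $x^*$ be a solution. By Lemma~\ref{lem:homeo}, $\cN_\mu(\gamma)$ is a continuous image of a ball, so it is connected. By \eqref{eq:ray}, it contains $x^*$ if $\gamma\ge\|B\|\|x^*\|$.

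Let $(d,y)$ be an invariant half-line, and let $\gamma=\|B\|\max\{\|x^*\|,\|y\|\}$. Then $\cN_\mu(\gamma)$ contains both $x^*$ and $y+d/\mu$, so $\cN(\gamma)$ is unbounded. Fix $r>\|x^*\|$. By connectedness, $\cN_\mu(\gamma)$ contains a point of norm $r$ for all small $\mu$. By \eqref{eq:res}, any accumulation point of these points as $\mu\downarrow0$ is a solution of norm $r$. So the solution set is unbounded as well.

Conversely, suppose that there is no invariant half-line, but that there are points $x_j\in\cN_{\mu_j}(\gamma)$ with $\|x_j\|\to\infty$. We may assume $\gamma\ge\|B\|\|x^*\|$. Lemma~\ref{lem:homeo} gives $\|x_j\|\le\omega(\mu_j)(\|b\|+\gamma)$. Hence $\mu_j\to0$, and we may assume $\|x^*\|<1/\mu_j$. Whenever $\|x_j\|>1/\mu_j$, connectedness lets us replace $x_j$ by a point of $\cN_{\mu_j}(\gamma)$ of norm $1/\mu_j$. After doing so and passing to a subsequence, we have
\[
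\mu_j\|x_j\|\le1,\qquad\|x_j\|\to\infty,\qquad Sx_j\ge0\ \text{ for a fixed }S\in\cS .
\]
Put $w_j=(\mu_j|x_j|,|x_j|)$ and $C=\|b\|+\gamma+\|B\|$. By \eqref{eq:linres} and \eqref{eq:res}, $\|L_Sw_j-c\|\le C\mu_j\to0$. Lemma~\ref{lem:round} shows that \eqref{eq:lin} is solvable for this $S$. All its solutions have $w'=0$, because there is no invariant half-line. Lemma~\ref{lem:hoffman} now gives $\mu_j\|x_j\|\le C_{L_S}C\mu_j$. This contradicts $\|x_j\|\to\infty$.
\end{proof}

\begin{lem}\label{lem:infinite}
If Algorithm~\ref{alg:main} does not terminate, then $\mu^{(k)}\to0$ and $\mu^{(k)}\|x^{(k)}\|\to\infty$.
\end{lem}
\begin{proof}
The sequence $\mu^{(k)}$ decreases. Suppose that its limit $\bar\mu$ is positive. Then $\omega(\mu^{(k)})\le\omega(\bar\mu)$, and $\|x^{(k)}\|\le\omega(\bar\mu)(\|b\|+2\beta)$ by \eqref{eq:inN} and Lemma~\ref{lem:homeo}. By \eqref{eq:step}, the step sizes are bounded away from zero, and so $\mu^{(k)}\to0$. This contradiction proves the first claim.

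If $\mu^{(k)}\|x^{(k)}\|$ were bounded along a subsequence, then $F(x^{(k)})$ would be bounded along it, by \eqref{eq:res}. Both quantities in Lemma~\ref{lem:round} would tend to zero along that subsequence, and the algorithm would stop.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let Algorithm~\ref{alg:main} be started from any point of $(0,1)\times\R^n$.
\begin{itemize}
\item[(i)] Suppose that Assumption~\ref{as:one} holds. Then, for every $b\in\R^n$, the algorithm terminates with a pair $(d,y)$, and $d$ depends only on $A$, $B$ and $b$. If $d=0$, then $y$ solves GAVE~\eqref{eq:gave}. If $d\ne0$, then GAVE~\eqref{eq:gave} has no solution.
\item[(ii)] Let the index be arbitrary. Suppose that GAVE~\eqref{eq:gave} is solvable and has no invariant half-line, as is the case when its solution set is nonempty and bounded. Then the algorithm terminates with $d=0$ and a solution $y$.
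\end{itemize}
\end{thm}
\begin{proof}
(i) By \eqref{eq:inN} and Lemma~\ref{lem:bound}, $\mu^{(k)}\|x^{(k)}\|\le K(\|b\|+2\beta)$. So the algorithm terminates by Lemma~\ref{lem:infinite}, and its output $(d,y)$ solves \eqref{eq:ext}.

Let $(\tilde d,\tilde y)$ be any solution of \eqref{eq:ext}. By \eqref{eq:ray}, $\tilde y+\tilde d/\mu\in\cN_\mu(\|B\|\|\tilde y\|)$ for all $\mu\in(0,1)$. Lemma~\ref{lem:bound} then shows that $(\tilde d-d)/\mu$ stays bounded as $\mu\downarrow0$. Hence $\tilde d=d$. In particular, if GAVE~\eqref{eq:gave} has a solution $x^*$, the choice $(\tilde d,\tilde y)=(0,x^*)$ gives $d=0$. Conversely, $d=0$ gives $F(y)=b$.

(ii) The iterates are bounded, by \eqref{eq:inN} and Lemma~\ref{lem:obstruction}. So the algorithm terminates by Lemma~\ref{lem:infinite}. Its output solves \eqref{eq:ext} and is not an invariant half-line, so $d=0$.
\end{proof}

\begin{rem}
Part (i) contains a theorem of the alternative: if $\nu\le1$, then GAVE~\eqref{eq:gave} has either a solution or an invariant half-line, but never both. For nonexpansive $T$ this follows from Kohlberg's theorem \cite{kohlberg}.
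\end{rem}

We next bound the number of Newton steps. Write $\log_+t=\max\{0,\log t\}$, with $\log_+0=0$.

\begin{thm}\label{thm:rate}
Suppose that Assumption~\ref{as:one} holds, and let $k^*$ be the value of $k$ at which Algorithm~\ref{alg:main} stops.
\begin{itemize}
\item[(i)] For every $b$, with $Q:=3+K(\|b\|+2\beta)$,
\[
k^*\le1+\frac{(1+K\beta Q)^2}{\delta}\Big(\frac{\|b\|+\beta Q}{\eta}\Big)^4 .
\]
\item[(ii)] Suppose that $x^*$ is a solution, and let $R:=(1+K\beta)(3+\|x^*\|)$. Then all iterates satisfy $\|x^{(k)}\|\le R$, and
\[
\|F(x^{(k)})-b\|\le\frac{\beta R\,(1+K\beta R)}{\sqrt{\delta k}}\quad(1\le k\le k^*),\qquad
k^*\le1+\frac{(1+K\beta R)^2}{\delta}\Big(\frac{\|b\|+\beta R}{\eta}\Big)^2 .
\]
\item[(iii)] Suppose that $\nu=0$, and let $\omega_0:=\sup_\mu\omega(\mu)<\infty$ and $\Lambda:=2(1+\omega_0\beta R)^2/\delta$. Then
\[
\|F(x^{(k)})-b\|\le\beta R\,e^{-k/\Lambda}\quad(0\le k\le k^*),\qquad k^*\le1+\Lambda\log_+\frac{\|b\|+\beta R}{\eta}.
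\]
\end{itemize}
\end{thm}
\begin{proof}
Suppose that every step satisfies $\alpha^{(k)}\ge a\,(\mu^{(k)})^m$, for some $a>0$ and $m\ge2$. Since $(1-\alpha/2)^{-m}\ge1+\alpha$, the number $(\mu^{(k)})^{-m}$ grows by at least $a$ in each step. Hence
\begin{equation}\label{eq:decay}
\mu^{(k)}\le(ak)^{-1/m}\qquad(k\ge1).
\end{equation}

(i) By \eqref{eq:inN} and Lemma~\ref{lem:bound}, $\mu^{(k)}(3+\|x^{(k)}\|)\le Q$. By \eqref{eq:step} and $\omega(\mu)\le K/\mu$, estimate \eqref{eq:decay} holds with $m=4$ and $a=\delta/(1+K\beta Q)^2$. By \eqref{eq:res}, $\|F(x^{(k)})\|\le\|b\|+\beta Q$. As $Q\ge2$, both quantities in Lemma~\ref{lem:round} are at most $\mu^{(k)}(\|b\|+\beta Q)$. The algorithm stops at the latest when this falls below $\eta$, which gives the bound.

(ii) Lemma~\ref{lem:bound}, with $(d,y)=(0,x^*)$, gives $\|x^{(k)}-x^*\|\le K\beta(2+\|x^*\|)$. Hence $3+\|x^{(k)}\|\le R$, and \eqref{eq:decay} holds with $m=2$ and $a=\delta/(1+K\beta R)^2$. By \eqref{eq:res}, $\|F(x^{(k)})-b\|\le\beta R\mu^{(k)}$. Both quantities in Lemma~\ref{lem:round} are therefore at most $\mu^{(k)}(\|b\|+\beta R)$. The two estimates follow.

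(iii) Now \eqref{eq:step} gives $\alpha^{(k)}\ge2/\Lambda$, so $\mu^{(k)}\le e^{-k/\Lambda}$. We conclude as in (ii).
\end{proof}

\begin{rem}
For $\nu=0$, which is the setting of \cite{cyhm}, local quadratic convergence is thus replaced by exact termination once $\mu^{(k)}$ is below an explicit threshold. This is the effect of the rounding step, and we do not claim a quadratic rate for the iteration without it. Part (iii) is of the same type as the bound of Burke and Xu \cite{burkexu} for $P$-matrices. The residual bound in (ii) involves neither $\eta$ nor, explicitly, $n$. It has the order obtained in \cite{wangxia} by a first-order method under monotonicity. For sufficient matrices, interior point methods have a better, logarithmic, dependence on the accuracy \cite{kmny,mvv}. Their bounds involve the handicap, which is infinite outside that class.
\end{rem}

Lemma~\ref{lem:bound} also shows that problems of index one are no harder, up to polynomial time, than those of index zero. Adler and Verma \cite{av} gave reductions by perturbation for classes that Lemke's method processes. Here the range of $F$ need not be convex.

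\begin{thm}\label{thm:reduction}
For integer data satisfying Assumption~\ref{as:one}, the problem of finding a solution of GAVE~\eqref{eq:gave}, or deciding that there is none, reduces in polynomial time to solving one GAVE with the column $\mathcal W$-property. In particular, this holds for the LCP with a column sufficient matrix.
\end{thm}
\begin{proof}
Let $a\ge1$ be the largest absolute value of an entry of $A$, $B$ and $b$. Put $U=n!\,(3a)^n$ and $\bar\mu=1/(U+2)$. The equation $F_{\bar\mu}(x)=b$ has polynomial encoding length, and it has the column $\mathcal W$-property by Theorem~\ref{thm:unique}. Let $\bar x$ be its solution, take $S\in\cS$ with $S\bar x\ge0$, and put
\[
x(\mu)=(A+(1-\mu)BS)^{-1}b ,
\]
so that $x(\bar\mu)=\bar x$. By Cramer's rule, $x_i(\mu)=f_i(\mu)/f_0(\mu)$ for integer polynomials $f_0,\dots,f_n$ of degree at most $n$, with coefficients bounded by $U$ in absolute value. They can be computed in polynomial time by interpolation.

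A nonzero polynomial of this kind has no root in $(0,\bar\mu]$. Indeed, its lowest nonzero coefficient has absolute value at least $1$, while $U\mu/(1-\mu)<1$. So each $x_i(\mu)$ has constant sign on $(0,\bar\mu]$. Hence $Sx(\mu)\ge0$ and $F_\mu(x(\mu))=b$ on this interval.

If GAVE~\eqref{eq:gave} is solvable, Lemma~\ref{lem:bound} shows that the rational function $x(\mu)$ is bounded on $(0,\bar\mu]$, so it has a finite limit at $0$. Conversely, a finite limit solves GAVE~\eqref{eq:gave}, by continuity. Whether the limit exists, and its value, can be read from the lowest-order terms of the $f_i$.
\end{proof}

The vector $\bar x$ is a certificate of polynomial size for either answer. So deciding solvability for $\nu\le1$ is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.

\section{An example and sharpness results}\label{sec:ex}
We first give a problem of index one that is not sufficient and not nonexpansive, and that has an unbounded solution set and a nonconvex range.

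\begin{exam}
Let $A=I_5$, $b=(1,2,0,0,0)^\top$ and $B=\diag(B_1,B_2)$, where
\[
B_1=\begin{bmatrix}0&0\\2&-1\end{bmatrix},\qquad B_2=\begin{bmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{bmatrix}.
\]
For $D=\diag(t_i)$, the two diagonal blocks of $A+BD$ have determinants $1-t_2$ and $1+t_3t_4+t_3t_5+t_4t_5$. The second is affine in each variable and takes the values $0$ and $4$ at the vertices of the cube, so both are positive for $\|D\|<1$. For $D=rS$, the first equals $1\pm r$, and the second equals $1+3r^2$ or $1-r^2$. Each has at most a simple zero at $r=1$. Hence $0$ is at most a simple eigenvalue of each block of $N_S$, and $\nu=1$.

The solution set is $\{(1,s,-t,0,t)^\top:s,t\ge0\}$. It is unbounded, it has no isolated point, and $F$ is nondifferentiable at each of its points. Condition (c) of Proposition~\ref{prop:classes} fails for the second unit vector $p=e_2$. The spectral radius of $B$ is $\sqrt3$, so $T$ is not nonexpansive in any norm.

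The smoothed equation of \cite{cyhm}, in which $\phi$ stands in place of $\psi$, has no solution for any $\mu\in(0,1)$. It would force $x_1=1$ and
\[
\mu>x_2-\phi(\mu,x_2)=2-2\phi(\mu,1)\ge2\mu-\mu^2>\mu .
\]
Algorithm~\ref{alg:main} nevertheless finds an exact solution from every starting point.

For the right-hand side $b=e_2$, the pair $(d,y)=(e_2,0)$ certifies that there is no solution. No separating hyperplane can show this, since $e_2$ is the midpoint of the vectors $(\pm1,1,0,0,0)^\top$, which both lie in the range of $F$.
\end{exam}

The column $\mathcal W$-property and the index are unchanged when columns of $B$ change sign. Among hypotheses with this invariance that imply Assumption~\ref{as:w0}, the condition $\nu\le1$ is the weakest under which an invariant half-line certifies unsolvability.

\begin{prop}\label{prop:sharp}
If $\nu\ge2$, there is $S'\in\cS$ such that the solvable equation $Ax+BS'|x|=0$ has an invariant half-line. Consequently, its sets $\cN(\gamma)$ are unbounded for large $\gamma$.
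\end{prop}
\begin{proof}
Take $S$, $d$ and $u$ as in the proof of Proposition~\ref{prop:classes}, and take $S_1\in\cS$ with $S_1u\ge0$. Since $u_i/d_i>1$ whenever $d_i\ne0$, we also have $S_1d\ge0$. Let $S'=SS_1$. Then $S'|d|=Sd$ and $S'|u|=Su$, so \eqref{eq:chain} reads
\[
Ad+BS'|d|=0,\qquad Au+BS'|u|=BS'|d| .
\]
Thus $(d,u)$ is an invariant half-line. The last claim follows from Lemma~\ref{lem:obstruction}.
\end{proof}

The difficulty at index two is not peculiar to our algorithm. Kojima, Megiddo, Noma and Yoshise \cite[Section~3.4]{kmny} proved that the $P_0$-matrix LCP is NP-hard. The following construction, which is triangular like theirs, also controls the index and the residual.

\begin{thm}\label{thm:hard}
Consider the instances of GAVE~\eqref{eq:gave} with $A=I$, $B\in\{0,-1\}^{n\times n}$ and $b\in\{0,-1,-2\}^n$ that satisfy Assumption~\ref{as:w0} and $\omega(\mu)\le n^2/\mu^2$ on $(0,1]$. On these instances it is NP-hard to distinguish between the following cases:
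\begin{itemize}
\item[(a)] there is a solution $x^*$ with $\|x^*\|\le2$;
\item[(b)] $\|F(x)-b\|>1/n$ for every $x\in\R^n$.
\end{itemize}
\end{thm}
\begin{proof}
We reduce from the exact cover problem, which is NP-complete \cite{karp}: given $E\in\{0,1\}^{l\times m}$, decide whether $E\xi=\one$ for some $\xi\in\{0,1\}^m$. Let $n=3m+l+1$, and consider the following equations in $x=(u,p,r,s,v)\in\R^m\times\R^m\times\R^m\times\R^l\times\R$:
\begin{gather*}
u-|u|=0,\qquad p-|u|=-\one,\qquad r-|p|=-\one,\qquad s-E|u|=-2\cdot\one,\\
v-|v|-\one^\top|r|-\one^\top|s|=0 .
\end{gather*}
For $\|D\|\le1-\mu$, the matrix $I+BD$ is lower triangular with diagonal entries at least $\mu$. If $\|(I+BD)x\|\le1$, forward substitution gives
\[
\|u\|\le\frac1\mu,\quad\|p\|\le\frac2\mu,\quad\|r\|\le\frac3\mu,\quad\|s\|\le\frac{m+1}\mu,\quad|v|\le\frac{1+3m+l(m+1)}{\mu^2}.
\]
So Assumption~\ref{as:w0} holds and $\omega(\mu)\le n^2/\mu^2$.

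If $\xi$ is an exact cover, then $(2\xi,2\xi-\one,0,0,0)$ is a solution, and (a) holds.

Conversely, suppose that $\|F(x)-b\|\le\varepsilon:=1/n$ for some $x$. Since $v-|v|\le0$, the last equation gives $\|r\|,\|s\|\le\varepsilon$. By the third equation, each $p_i$ is within $2\varepsilon$ of $1$ or $-1$. By the second, there is $\xi\in\{0,1\}^m$ with $\|\,|u|-2\xi\|\le3\varepsilon$. The fourth now gives
\[
2\|E\xi-\one\|\le(3m+2)\varepsilon\le1 .
\]
As $E\xi$ is an integer vector, $E\xi=\one$. So (b) holds whenever there is no exact cover.
\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, no method for solvable problems of index two reaches residual $\varepsilon$ in time polynomial in the input length, $\sup_\mu\mu^2\omega(\mu)$, $\|x^*\|$ and $1/\varepsilon$. Unless $\mathrm{NP}=\mathrm{coNP}$, Theorem~\ref{thm:reduction} does not extend to index two either.

\section{Conclusions}\label{sec:concl}
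The index separates three regimes of GAVE~\eqref{eq:gave}. Index zero is the uniquely solvable case treated in \cite{cyhm}. Up to index one, a discounted smoothing Newton algorithm decides solvability and finds an exact solution whenever there is one, within an explicit number of steps. At index two, approximate solution is NP-hard. Our iteration bounds assume exact arithmetic, and we have not tested the algorithm numerically. We do not know whether the exponents in Theorem~\ref{thm:rate} are optimal.

\end{document}
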